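# The Number of Uphill Steps and Line Searches Needed for Convex Minimization in Finite Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A descent method without line search never evaluates a point that is worse than its current one. We determine how often this rule must be broken to outperform steepest descent on convex functions of $n\ge2$ variables. Suppose that the gradient is $L$-Lipschitz and a minimizer lies within distance $R$, with $L$ and $R$ known. If at most $m<N$ of $N$ steps may go uphill, the optimal worst-case error of a deterministic first-order method is, up to an absolute constant factor,
$$\frac{LR^2}{(m+1)N}\,e^{-\Theta(m/n)}.$$
For $\Lambda$-Lipschitz nonsmooth convex functions it is $\Lambda R(m+1)^{-1/2}e^{-\Theta(m/n)}$, however large $N$ is. Thus the Nemirovsky–Yudin bound $\Omega(n\log(1/\epsilon))$ survives when all downhill evaluations are free. For $n\ge20$, the same laws hold when $m$ counts uphill steps together with searches that reveal the function on a whole line. For $n\ge2$, they also hold for randomized methods when $m$ counts the evaluations that are worse than the best earlier one.

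## Keywords

Convex Optimization, Descent Method, Line Search, Oracle Complexity, Cutting Plane

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is convex and is accessed through its value and its gradient $g$. A descent method sets $x_{k+1}=x_k+\alpha_kd_k$ with $f(x_{k+1})\le f(x_k)$. A line search for $\alpha_k$ spends evaluations on points that are then discarded. To save them, Sun and Zhang [1], Shi and Shen [2] and Zhou [3] used explicit step lengths. Chen, Luo, Han and Chen [4] studied the global convergence of a method that performs one Wolfe search and afterwards takes
$$\alpha_k=-\frac{\langle g(x_k),d_k\rangle}{L_k\|d_k\|^2},\tag{2}$$
where $L_k$ is comparable to the Lipschitz constant of $g$.

This raises a quantitative question: how many line searches or unsuccessful trials does a fast method need? Steepest descent needs none and has error $O(1/N)$ after $N$ evaluations. Nesterov's method [5] and the center of gravity method [6] [7] are faster, but they evaluate points that may be uphill. So do the monotone variants of acceleration [8].

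Known lower bounds do not answer the question. Those of Nemirovsky and Yudin [9], Braun, Guzmán and Pokutta [10], and Guzmán and Nemirovski [11] charge all evaluations equally. So do the exact bounds of Drori [12] and Hallak [13], which also need more dimensions than evaluations. The recent bounds [14] [15] concern particular recursions with predetermined parameters.

We prove that, for $n\ge2$, being more accurate than steepest descent by a large factor $\theta$ costs a deterministic method
$$\Theta\big(n\log(1+\theta/n)\big)\tag{3}$$
uphill steps, provided that this many iterations are available. In particular, any polynomial improvement of the evaluation complexity $1/\epsilon$ requires order $n\log(1/\epsilon)$ uphill steps as $\epsilon\to0$. This is the order of the total number of evaluations of the center of gravity method. The statement is false for $n=1$.

The main difficulty is that the uncounted evaluations are arbitrarily many. An adversary can neither hide new directions orthogonally to them nor give up a fixed fraction of volume for each. We track instead the Gaussian measure of the slopes that can still be hidden below the observed values. Its losses telescope along a run of downhill steps, so a whole run costs about as much as one evaluation.

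Section 2 gives the model and an algorithm, and Section 3 proves its rate. Section 4 gives the lower bound for randomized methods. Section 5 contains the main result, the lower bound for uphill steps and line searches.

## 2. Model and Descent Algorithm

All methods start at $x_0=0$. We assume (H₁) and one of (H₂), (H₃).

(H₁) The function $f$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$. We write $f^*=f(x^*)$.

(H₂) The gradient $g$ is $L$-Lipschitz on $\mathbb R^n$.

(H₃) The function $f$ is $\Lambda$-Lipschitz on $\mathbb R^n$. Here $g$ denotes the subgradient of least norm.

A method knows these constants and two integers $0\le m<N$. The *answer* at $x$ is $(f(x),g(x))$. At iteration $k=1,\dots,N$, the method chooses $x_k$ from the earlier answers and receives the answer at $x_k$. Its memory and arithmetic are unrestricted, and randomized rules are assumed measurable. Its *error* is $\min_{k\le N}f(x_k)-f^*$. Iteration $k$ is

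- *uphill* if $f(x_k)>f(x_{k-1})$;
- *rejected* if $f(x_k)>\min_{i<k}f(x_i)$.

Every uphill iteration is rejected. In Section 5 we also allow an iteration to be a *line search*: the method names any straight line, receives the answers at all its points, and chooses $x_k$ on it. This covers exact, Armijo and Wolfe searches.

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\gamma_s$ for the Gaussian measure on $\mathbb R^n$ with mean zero and covariance $s^2I$.

**Cutting rule.** Given $\delta>0$, put $Q=R^2/\delta^2$ and $z_1=0$. After receiving unit vectors $u_1,\dots,u_t$, define $z_{t+1}$ as follows. If $Q\le n$, let $z_{t+1}=z_t-\delta u_t$. If $Q>n$, let $z_{t+1}$ be the mean of $\gamma_{R/\sqrt n}$ conditioned on
$$\Omega_t=\{x:\langle u_i,x-z_i\rangle\le0,\ i\le t\}.$$
Set $M(Q)=Q$ in the first case and $M(Q)=n(6+2\log(Q/n))$ in the second. Note that $M(Q)\le6Q$.

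**Algorithm 2.1.** Assume (H₂). The inputs are the best point $x$ evaluated so far, a bound $\Gamma\ge f(x)-f^*$, and numbers $\theta\ge2$, $T>0$. Put
$$\epsilon=\frac{\Gamma}{2\theta},\qquad\lambda=\min\Big\{1,\frac{2\theta}T\Big\},\qquad\delta^2=\frac{\Gamma T}{2L\theta^2},$$
and start the cutting rule with this $\delta$.

Step 1. With $z$ the current point of the cutting rule, evaluate
$$y=(1-\lambda)\big(x-g(x)/L\big)+\lambda z.$$
If $g(y)=0$, return $y$.

Step 2. If $\lambda<1$ and $f(y)\le f(x)-\lambda\epsilon$, set $x:=y$ and go to Step 1.

Step 3. Make a *cut* by passing $g(y)/\|g(y)\|$ to the cutting rule. If $f(y)\le f(x)$, set $x:=y$.

Step 4. If more than $M(Q)$ cuts have been made, return $x$. Otherwise go to Step 1.

**Remark 2.1.** The combination in Step 1 comes from Nesterov's method [5]. Related combinations are used with cuts in [16], and with several inner steps per extrapolation in [17]. Here a small $\lambda$ serves to make each rejected trial yield a deep cut.

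## 3. Global Rate of Convergence

**Lemma 3.1** (see [18]). Marginals of log-concave functions are log-concave. If a real random variable has a log-concave density and standard deviation $\sigma$, then its density is at most $1/\sigma$, and it lies on each side of its mean with probability at least $1/e$.

The next lemma is a two-width variant of Šidák's inequality [19]. The use of that inequality to estimate volumes follows Gluskin [20].

**Lemma 3.2.** Let $E$ be convex and symmetric about the origin. Let $y\in\mathbb R^n$, $\sigma=s\|y\|$, and $F(H)=\gamma_s\{b\in E:|\langle b,y\rangle|\le H\}$. For $0<H\le H'\le\infty$,
$$F(H)\ge F(H')\exp\Big(-\int_H^{H'}\frac{3\sigma^2\,dt}{t(t^2+3\sigma^2)}\Big).\tag{4}$$
In particular,
$$F(H)\ge\gamma_s(E)\,(1+3\sigma^2/H^2)^{-1/2}.\tag{5}$$
Moreover, for $r>0$,
$$\gamma_s\{b\in E:\|b\|\le r\}\ge\gamma_s(E)\,(1-ns^2/r^2).\tag{6}$$

**Proof.** We may assume $\sigma>0$ and $\gamma_s(E)>0$. By Lemma 3.1, $F(t)=\int_0^t\psi(u)e^{-u^2/2\sigma^2}du$ with $\psi$ even and log-concave, hence nonincreasing on $[0,\infty)$. For almost every $t$,
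$$F(t)\ge F'(t)\int_0^te^{(t^2-u^2)/2\sigma^2}du\ge F'(t)\Big(t+\frac{t^3}{3\sigma^2}\Big).$$
Integrating $F'/F$ gives (4), and $H'=\infty$ gives (5).

For (6), condition on the direction of $b$. Both $E$ and the ball meet each ray in an initial segment, so the conditional probability of their intersection is at least the product of their conditional probabilities. That of the ball is independent of the direction and is at least $1-ns^2/r^2$ by Markov's inequality. □

**Lemma 3.3.** If $\langle u_i,z_i-x^*\rangle\ge\delta$ for $i=1,\dots,t$ in the cutting rule, then $t\le M(Q)$.

**Proof.** If $Q\le n$, each cut lowers $\|z_i-x^*\|^2$ by at least $\delta^2$. Otherwise put $r=R/\sqrt n$ and $s=\delta/3\le r$. The set $\Omega_t$ contains $x^*+E$, where $E=\{x:|\langle u_i,x\rangle|\le\delta,\ i\le t\}$. Lemma 3.1, the symmetry of $E$, a comparison of densities and (5) give
$$(1-1/e)^t\ge\gamma_r(\Omega_t)\ge e^{-n/2}\gamma_r(E)\ge e^{-n/2}(s/r)^n\gamma_s(E)\ge e^{-n/2}(s/r)^n(4/3)^{-t/2}.$$
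Hence $0.31t\le n\big(1.6+\tfrac12\log(Q/n)\big)$. □

**Lemma 3.4.** Algorithm 2.1 returns a point with $f-f^*\le\Gamma/\theta$. It makes at most $T+M(Q)+1$ evaluations, of which at most $M(Q)+1$ are rejected.

**Proof.** Step 2 succeeds only if $\lambda<1$, and then at most $\Gamma/(\lambda\epsilon)=T$ times. This gives both counts.

Suppose that the returned point has $f-f^*>2\epsilon$. Then so does every evaluated point. Consider a cut, and put $\ell(u)=f(y)+\langle g(y),u-y\rangle$ and $\eta=\|g(y)\|^2/(2L)$. The inequality $f(u)\ge\ell(u)+\|g(u)-g(y)\|^2/(2L)$ from [5, Theorem 2.1.5] yields
$$\ell(x^*)\le f^*-\eta,\qquad\ell\big(x-g(x)/L\big)\le f(x)-\eta.$$
Since $\ell(y)=f(y)$, it follows that $\lambda\ell(z)\ge f(y)-(1-\lambda)(f(x)-\eta)$. If $\lambda<1$, use $f(y)>f(x)-\lambda\epsilon$. If $\lambda=1$, use $f(y)>f^*+2\epsilon$. In both cases
$$\langle g(y),z-x^*\rangle\ge\epsilon+\frac\eta\lambda\ge\|g(y)\|\sqrt{\frac{2\epsilon}{L\lambda}}\ge\delta\|g(y)\|.$$
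This holds for more than $M(Q)$ cuts, contrary to Lemma 3.3. □

**Theorem 3.1.** Assume (H₁). For every $n\ge1$ there is a deterministic method with at most $m$ rejected iterations and error at most
$$\frac{CLR^2}{(m+1)N}\,e^{-cm/n}\ \text{ under (H₂)},\qquad\frac{C\Lambda R}{\sqrt{m+1}}\,e^{-cm/n}\ \text{ under (H₃)}.\tag{7}$$

**Proof.** Unused iterations are spent at the best point found.

*Case 1: (H₂).* Normalize $L=R=1$. If $N<12$, the point $x_0$ suffices. Otherwise let $T_0=\lfloor N/12\rfloor$ and take $T_0$ steps $x:=x-g(x)$. None is rejected, and the error becomes at most $1/T_0$.

Let $I\ge0$ be the largest integer with $2^I\le\min\{n,m/400\}$, or $I=0$ if there is none. For $i=1,\dots,I$, run Algorithm 2.1 with
$$\Gamma=2^{1-i}/T_0,\qquad\theta=2,\qquad T=2^{(i-I)/2}T_0.$$
Here $Q=4\cdot2^{(i+I)/2}$. The numbers $T$ sum to at most $4T_0$, and the numbers $M(Q)+1$ sum to at most $m/4$. The error is now at most $2^{-I}/T_0\le C/(N\min\{n,m+1\})$. This proves (7) if $m<400n$.

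If $m\ge400n$, run the algorithm once more with $\Gamma=2^{-I}/T_0$, $\theta=e^{m/(40n)}$ and $T=T_0$. Then $Q\le2n\theta^2$, so $M(Q)+1\le9n+m/10\le m/4$. The error is at most $Ce^{-m/(40n)}/(Nn)$, which implies (7). Altogether there are at most $6T_0+m/2\le N$ evaluations and $m/2$ rejections.

*Case 2: (H₃).* Evaluate $z_1,\dots,z_{m+1}$, passing the normalized subgradients to the cutting rule. An error above $\Lambda\delta$ would force $m+1\le M(Q)$ by Lemma 3.3. This is excluded by $Q=(m+1)/7$ when $m<12n$, and by $Q=ne^{m/(4n)}$ otherwise. □

**Remark 3.1.** For $n=1$ much more is possible. Let $T=\lfloor N/(m+1)\rfloor$, and suppose that the best point is within distance $r$ of $x^*$. Walk downhill with steps $r/T$ until the derivative vanishes or changes sign. Only the last step can be rejected, and the distance bound becomes $r/T$. This is the familiar egg-dropping strategy. Under (H₂), $m$ such walks followed by $T$ gradient steps give error at most $LR^2/T^{2m+1}$. We show next that in the plane a rejection already buys only a constant factor.

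## 4. Lower Bound for Rejected Points

The lower bounds to be proved are
$$\frac{cLR^2}{(m+1)N}\,e^{-Cm/n}\ \text{ under (H₂)},\qquad\frac{c\Lambda R}{\sqrt{m+1}}\,e^{-Cm/n}\ \text{ under (H₃)}.\tag{8}$$
By rescaling, it suffices to treat one choice of $L,\Lambda,R$ for each $n,m,N$. We handle both classes together by local smoothing, as in [11].

**Lemma 4.1.** Let $h$ be convex and $\Lambda$-Lipschitz, let $\tau>0$, and put $L=4\Lambda^2/\tau$. Associate with $h$ the objective $f=h$ for (H₃), or
$$f(x)=\min_y\Big\{h(y)+\frac L2\|x-y\|^2\Big\}$$
for (H₂). Then $f$ is convex, satisfies the respective assumption, has the same minimizers and minimum as $h$, and obeys $h-\tau\le f\le h$.

If $a$ is convex and $\Lambda$-Lipschitz and $a(x)\le h(x)-\tau$, then replacing $h$ by $\max\{h,a\}$ does not change the answer at $x$.

**Proof.** The first assertions are standard properties of the Moreau envelope. For the last, $h$ and $\max\{h,a\}$ agree within distance $\tau/(2\Lambda)$ of $x$. For either function, the minimizing $y$ is within distance $\Lambda/L=\tau/(4\Lambda)$ of $x$. So it is the same for both, and it determines the answer. □

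A *gate* has independent uniform signs $o,\sigma$ and an independent uniform $\xi\in[0,100)$. With $\nu=\lfloor\xi\rfloor$, define on $(t,r)\in\mathbb R^2$
$$B=10^7\max\{|t|-104,\ |r|-5\},\qquad V=\nu+2-ot,$$
$$W=10^4(ot+\sigma r-\xi),\qquad\overline W=10^4(ot+|r|-\xi).$$
The functions $B,V,W$ are $10^7$-Lipschitz and are at most $-1$ at $\zeta=(o(\nu+3),-4\sigma)$.

Put $\rho=10^{-10}$ and take independent gates of depths $0,\dots,P$. Using the gate of depth $p$, define
$$\phi_p=\max\{B,V,W,Z\},\qquad Z(x)=\rho^3\phi_{p+1}\big((x-\zeta)/\rho\big),$$
where $Z$ is omitted for $p=P$.

**Lemma 4.2.** Each $\phi_p$ is convex and $10^7$-Lipschitz. The set $\{\phi_p\le0\}$ is nonempty and lies in the ball of radius $105$. Moreover,
$$\max\{V,\overline W\}\ge\tfrac12,\qquad Z\le\max\{B,V,\overline W\}-\tfrac14.\tag{9}$$

**Proof.** Use downward induction on $p$. If $\phi_{p+1}(x')\le0$, then $\|\rho x'\|\le105\rho$, so $\phi_p(\zeta+\rho x')\le0$. The radius bound comes from $B$.

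If $V<\frac12$, then $ot-\xi>\frac12$, which gives the first inequality in (9). The function $Z$ is $10^{-13}$-Lipschitz and is nonpositive at a point of norm at most $105$. Hence $Z\le10^{-13}(|t|+|r|+105)\le\max\{B,\frac12\}-\frac14$. □

**Theorem 4.1.** Let $n\ge2$, and consider the class given by (H₁) with (H₂) or (H₃). If a randomized method has at most $m$ rejected iterations in expectation on every function of the class, then its expected error on some such function is at least (8).

**Proof.** Let
$$d=\min\{\lfloor n/2\rfloor,10(m+1)\},\qquad P+1=\lceil10(m+1)/d\rceil,\qquad\tau=\frac{\rho^{3P}}{8(N+1)}.$$
Let $h$ be the maximum of $d$ independent copies of $\phi_0$ on disjoint pairs of coordinates. Then $\min h\le0$, and we may take $\Lambda=10^7$ and $R=105\sqrt d$. Run the method on the associated objective, and let $\pi$ be the probability that $\min_kh(x_k)<\rho^{3P}/2$.

Fix a gate. Condition on the random seed, the other copies of $\phi_0$, and the shallower gates of the same copy. Use the coordinates and value scale of this gate, in which $\tau\le1/(8(N+1))$.

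Delete its $W$ and $Z$ from $h$ to obtain $h^-$, and let $y_0,\dots,y_N$ be the run on $h^-$. Among the remaining random parameters, this run depends only on $(o,\nu)$. Put
$$F_k=h^-(y_k),\qquad\mu_k=\min_{i<k}F_i,\qquad\mu_0=\infty.$$
The intervals $[F_k,\mu_k)$ are pairwise disjoint.

Let $\kappa$ be the first $k$ with $\overline W(y_k)>F_k-\tau$, or $\infty$ if there is none. For $k<\kappa$, (9) shows that $F_k\ge\frac12$ and that $W,Z\le F_k-\tau$ at $y_k$. By Lemma 4.1,
$$x_k=y_k\quad(k\le\kappa),\qquad h(x_k)=F_k\ge\tfrac12\quad(k<\kappa).\tag{10}$$
In particular, $\Pr(\kappa<\infty)\ge\pi$.

If $\kappa<\infty$, put $X=\overline W(y_\kappa)$. By (9), $X>0$. The inequality $X>B(y_\kappa)-\tau$ forces $|t|\le105$ and $|r|\le6$ at $y_\kappa$, so $X\le111\cdot10^4$. Call the gate *hit* if $X>\max\{F_\kappa,\mu_\kappa\}+\tau$. If $\kappa<\infty$ and the gate is not hit, one of two cases occurs.

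*Case 1: $X$ is within $\tau$ of $F_\kappa$ or $\mu_\kappa$, or $X\in[F_\kappa,\mu_\kappa)\cap(0,207]$.* Given $(o,\nu)$, each $\overline W(y_k)$ has density at most $10^{-4}$. This case therefore has probability at most $10^{-4}(4\tau(N+1)+207)<0.03$.

*Case 2: $X\in[F_\kappa,\mu_\kappa)$ and $X>207$.* Delete $V$ as well, and use primes for the resulting run, which is independent of $(o,\xi)$. At every point, either $V\le206$ or $V\le B-1$. Since $\mu_\kappa>207$, the deletion changes no answer before $\kappa$. Thus $y'_\kappa=y_\kappa$, $\mu'_\kappa=\mu_\kappa$ and $F'_\kappa\le F_\kappa$. So for some $k$, the point $y'_k$ has $|r|\le6$ and
$$\overline W(y'_k)\in[F'_k,\mu'_k)\cap(0,111\cdot10^4].$$
At a fixed point with $|r|\le6$, the variable $ot+|r|-\xi$ has density at most $1/100$. On $(6,\infty)$ its density is at most $1/200$, because such values require $ot>0$. By disjointness, this case has probability at most $6/100+105/200<0.59$.

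The gate is therefore hit with probability at least $\pi-0.7$. The sign $\sigma$ is independent of this event and of $y_\kappa$. So with probability at least $(\pi-0.7)/2$, the gate is hit and $W(x_\kappa)=X$. We then say that it *charges* iteration $\kappa$.

A charged iteration is rejected, since $h(x_\kappa)>\mu_\kappa+\tau$. By (9), the charging gate's $W$ is the unique maximal piece of $h$ at $x_\kappa$, so no iteration is charged twice. Hence
$$m\ge d(P+1)(\pi-0.7)/2,$$
and $\pi\le0.9$. In the original units, the expected error is at least $\rho^{3P}/40$ for some choice of the gates. Finally, $L\le CN\rho^{-3P}$, $R^2\le C(m+1)$ and $P\le15+30m/n$. This gives (8). □

**Lemma 4.3.** For $2\le n<20$, Theorem 4.1 remains true with "rejected" replaced by "uphill".

**Proof.** Repeat the proof with $d=1$, which changes only the constants in (8). Suppose that a gate charges $\kappa$, and let $k<\kappa$ attain $\mu_\kappa$. Some iteration in $(k,\kappa]$ is uphill. In the units of any shallower gate, $h(x_k)\le111\cdot10^4\rho^3<\frac12$. By (10), $k$ is at least the index charged by that shallower gate. So the intervals $(k,\kappa]$ of different charging gates are disjoint. □

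## 5. Lower Bound for Uphill Steps and Line Searches

Fix a deterministic method and let $n\ge20$. Let $S_k$ be the point or line it names at iteration $k$, with $S_0=\{0\}$. A point is *seen* once its answer has been given. We build $h$ during the run by taking maxima with new functions, each at most $h-\tau$ at all seen points. By Lemma 4.1, earlier answers never change.

Let $A\ge1$ be an absolute constant, fixed in Lemma 5.1. Put
$$J=\lfloor n/10\rfloor,\quad w=1/J,\quad v_j=2-jw,\quad G=2A\sqrt n,\quad\rho=\frac1{24A},$$
$$q=\Big\lceil\frac N{m+1}\Big\rceil,\qquad P=\Big\lfloor\frac{80(m+1)}n\Big\rfloor,\qquad\tau=\frac{\rho^{3P}w}{4q},\qquad\Lambda=2G.$$
Let $\omega(r)=r^2$ for $0\le r\le G$, and $\omega(r)=2Gr-G^2$ for $r\ge G$.

**Phases.** The construction has phases $p=0,\dots,P$. Phase $p$ has its own origin, and measures lengths in units $\rho^p$ and values in units $\rho^{3p}$. We use the units of the current phase, so that $\tau\le w/(4q)$. Points seen in earlier phases are *old*. Each phase starts with two properties.

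(a) We have $h(x)\ge\omega(\|x\|)-4$ for all $x$, and $h\ge4$ at old points.

(b) There is a symmetric convex set $D$ with $|\langle b,x\rangle|\le h(x)/2$ for all $b\in D$ and old $x$, and with $\gamma_s(D)\ge e^{-ns^2/A^2}$ for $0<s\le A$.

For phase $0$, take $h(x)=\omega(\|x\|)-4$ and $D=\mathbb R^n$.

We also keep a convex body $K$. At the start of a phase, $K$ is the unit ball intersected with the slabs
$$|\langle b,x\rangle|\le2^l\|b\|/\sqrt n,\tag{11}$$
one for each slope $b$ of an affine function added $l\ge1$ phases earlier. Let $z$ and $\Sigma$ be the mean and covariance of the uniform distribution on the current $K$, and put $\operatorname{sd}(b)=\langle b,\Sigma b\rangle^{1/2}$.

An affine function $a$ with slope $b$ is *admissible* if
$$\|b\|\le G,\qquad a\le h-\tau\text{ at all seen points},\qquad a(z)+1\le\operatorname{sd}(b)/10.\tag{12}$$
To *add* it is to replace $h$ by $\max\{h,a\}$ and $K$ by $K\cap\{a\le-1\}$. By Lemma 3.1, this keeps at least $1/e-1/10>1/4$ of the volume of $K$.

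For $\beta\le2$, let $E(\beta)$ be the set of $b\in D$ such that

- $\|b\|\le G$;
- $|\langle b,z\rangle|\le1$ for every mean $z$ that has occurred in this phase;
- $|\langle b,x\rangle|\le h(x)-\beta$ for every seen point $x$.

This set is symmetric and convex. For old points, the last condition follows from (a) and (b).

**Rules.** A counter $j$ starts at $0$ in each phase. Before answering on $S_k$, do the following.

Rule 1. If $k\ge1$, $S_k=\{y\}$, and some admissible $a$ has $a(y)>h(x_{k-1})+\tau$, add it. The iteration is then uphill.

Rule 2. Otherwise, if $h<v_j$ somewhere on $S_k$, take $b$ from Lemma 5.1(i) for a subspace $\Pi\supset S_k$, and add
$$a(x)=v_j-\frac w2+\langle b_1,x\rangle,\qquad b_1=\frac{40\,b}{\operatorname{sd}(b)}.\tag{13}$$

Call iteration $k$ *marked* if it is uphill, is a line search, or has $k$ divisible by $q$. Call it an *event* if it is marked or a function was added. Each event increases $j$ by one, and the phase ends when $j=J$. We will maintain
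$$h\ge v_j\ge1\quad\text{at all seen points}.\tag{14}$$

**Lemma 5.1.** There is an absolute constant $A$ with the following property. Suppose that the construction has satisfied (a), (b) and (14) so far.

(i) If $j<J$, then for each two-dimensional linear subspace $\Pi$ there is $b\in E(v_{j+1})$ with $\operatorname{sd}(b)\ge2\cdot10^4$ and $|\langle b,x\rangle|\le\sqrt2\,w\|x\|$ for all $x\in\Pi$.

(ii) If $j=J$, then $\gamma_s(E(-2))\ge e^{-40ns^2}$ for $0<s\le A$.

**Proof.** *Slopes of small standard deviation.* Let $r=1/(2\sqrt n)$. At most $J$ affine functions are added per phase. By (5), (6) and (11), the initial $K$ has $\gamma_r(K)\ge\frac34e^{-J/8}\ge e^{-n}$. Every $K$ in this phase therefore has volume at least $(2\pi r^2)^{n/2}e^{-2n}$.

The Gaussian maximizes entropy for a given covariance, so $\operatorname{vol}(K)^2\le(2\pi e)^n\det\Sigma$. Thus $\det\Sigma\ge(4e^5n)^{-n}$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, and hence
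$$\gamma_A\{b:\operatorname{sd}(b)<2\cdot10^4\}\le(C/A)^n.\tag{15}$$
For (i), put $\beta=v_{j+1}$ and $s=A$, and let $\mathcal B$ be the union of the sets in (15) over the at most $J$ bodies of this phase. For (ii), put $\beta=-2$ and $\mathcal B=\emptyset$. In both cases let $\delta_i=\min\{1,v_i-\beta\}$ for $0\le i\le j$.

We impose the conditions defining $E(\beta)$ in chronological order, strengthening some of them. This gives a decreasing sequence of symmetric convex sets. A factor $e^{-t}$ in our lower bound on their measure will be called a *loss* of $t$.

By (b) and (6), the initial set $D\cap\{\|b\|\le G\}$ accounts for a loss of at most $(n+1)s^2/A^2$. By (5), each of the at most $j+1$ means $z$ costs at most $\frac12\log(1+3s^2)$.

*Events.* Suppose that iteration $k$ raises the counter to $i$, so that $h\ge v_i$ on $S_k$. Choose orthonormal $u,u'$ whose span contains $S_k$, and impose $|\langle b,u\rangle|,|\langle b,u'\rangle|\le\delta_i/8$. Since $\omega(t)\ge4t-4$, property (a) gives $\|x\|\le\frac94h(x)$ on $S_k$. Therefore
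$$|\langle b,x\rangle|\le\delta_ih(x)/2\le h(x)-\beta\qquad(x\in S_k).$$
By (5), the loss is at most $\log(1+192s^2/\delta_i^2)$.

*Other iterations.* Suppose that $k$ is not an event, and write $H_k=h(x_k)-\beta$. As $k$ is not uphill, $H_k\le H_{k-1}+\tau$.

Let $b\notin\mathcal B$ satisfy all conditions imposed before $k$. Both functions $\beta-\tau\pm\langle b,\cdot\rangle$ were then admissible. Indeed, the left side of the last condition in (12) is at most $4$ in case (i), and at most $0$ in case (ii). Since Rule 1 did not apply,
$$|\langle b,x_k\rangle|\le H_{k-1}+2\tau.\tag{16}$$
Thus imposing (16) removes only points of $\mathcal B$. We then narrow this slab to half-width $H_k$ by (4).

If $\|x_k\|\ge2G$, then (a) gives $H_k\ge G\|x_k\|$, and nothing is lost. Otherwise $\|x_k\|^2\le\frac43\omega(\|x_k\|)\le8(1+H_k)$. In either case the loss is at most
$$\int_{H_k}^{H_{k-1}+2\tau}\varphi(t)\,dt,\qquad\varphi(t)=\begin{cases}1/t,&t<1,\\[2pt]\dfrac{48s^2}{t(t+48s^2)},&t\ge1.\end{cases}$$
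The function $\varphi$ is decreasing and does not depend on $k$. The non-events with counter $i$ are consecutive and fewer than $q$, and all the numbers $H_k,H_{k-1}$ involved are at least $\delta_i$. Their losses telescope to at most
$$\int_{\delta_i}^\infty\varphi(t)\,dt+2q\tau\varphi(\delta_i)\le\log\frac{1+48s^2}{\delta_i}+\frac w2\varphi(\delta_i).\tag{17}$$
The parts of $\mathcal B$ removed at different iterations are disjoint. If $\Xi$ is the total loss, the final set therefore has measure at least $e^{-\Xi}-\gamma_s(\mathcal B)$.

*Proof of (ii).* All $\delta_i$ equal $1$, and $w\le\frac12$. Hence
$$\Xi\le(n+1)s^2+(J+1)\big(\tfrac32+192+60\big)s^2\le40ns^2,$$
where we used $J+1\le0.15n$.

*Proof of (i).* Impose two more slabs of half-width $w$ along an orthonormal basis of $\Pi$. They cost at most $\log(1+3A^2J^2)$. Now $\delta_i=(j+1-i)/J$, so $w\varphi(\delta_i)\le1$ and
$$\sum_{i=0}^j\log(1/\delta_i)\le\log(J^J/J!)\le J.$$
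Adding all the losses gives
$$\Xi\le5(j+1)\log A+Cn\le\tfrac n2\log A+Cn,$$
with $C$ independent of $A$. By (15), $\gamma_A(\mathcal B)\le J(C/A)^n$. A sufficiently large absolute constant $A$ thus gives $e^{-\Xi}>2\gamma_A(\mathcal B)$ for all $n\ge20$. So the final set contains a point outside $\mathcal B$. □

**Lemma 5.2.** The construction can be continued with (a), (b) and (14) preserved. At all times, in the original units, $h$ is convex and $2G$-Lipschitz, $\min h\le0$, and its minimizers have norm at most $2$.

**Proof.** Rule 1 preserves (14), as does an iteration at which neither rule applies. In Rule 2, $40/\operatorname{sd}(b)\le1/500$. At previously seen points,
$$a\le v_j-\frac w2+\frac{h-v_j+w}{500}\le h-\frac w4.$$
Also $a(z)+1\le4=\operatorname{sd}(b_1)/10$, so (13) is admissible. If $x\in S_k$ had $h(x)<v_j$, then $\|x\|\le\sqrt6$ by (a). Hence
$$|\langle b,x\rangle|\le4w,\qquad v_{j+1}\le a(x)\le v_j,\tag{18}$$
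and (14) is preserved.

At the end of a phase, take the current $z$ as the next origin. Still in the units of the finished phase, replace $h$ by its maximum with $\rho^3\big(\omega(\|x-z\|/\rho)-4\big)$. The function $\omega$ is convex and $\omega(t)/t^2$ is nonincreasing. So at seen points the new function is at most
$$\rho\,\omega(\|x\|+1)\le\rho\big(2\omega(\|x\|)+2\big)\le12\rho h(x)\le h(x)-\tau.$$
Since $\rho^{-3}\ge4$, property (a) holds in the new units.

For $b\in E(-2)$ and seen $x$, we have $|\langle b,x-z\rangle|\le h(x)+3\le4h(x)$. So the set $E(-2)/(8\rho^2)$ satisfies the first requirement of (b) in the new units. By Lemma 5.1(ii), its $\gamma_s$-measure is at least $\exp(-2560\rho^4ns^2)\ge e^{-ns^2/A^2}$. We take it as the new $D$.

Convexity and the Lipschitz bound hold for every piece of $h$. We finally show that $h(z)\le0$ at the current mean. An affine piece is at most $-1$ on all later bodies $K$ of its own phase. By (11), subsequent phases raise its value at the mean by at most $\sum_{l\ge1}2A(2\rho)^l\le1$ in its own units. The current mean is also within distance $1/(1-\rho)\le2$ of each phase's origin, in that phase's units. So the pieces made from $\omega$ are nonpositive there too. The bound on minimizers follows from the initial piece $\omega(\|x\|)-4$. □

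**Lemma 5.3.** Of any two consecutive events in a phase, at least one is marked.

**Proof.** Suppose that unmarked iterations $k_0<k_1$ raise the counter to $j+1$ and $j+2$. Both use Rule 2 at a single point, and $k_1-k_0<q$. Let $b_1$ be the slope added at $k_0$. By (18), $h(x_{k_0})\le v_j$.

Just after $k_0$, Lemma 5.1(i) provides $b_2\in E(v_{j+2})$ with $\operatorname{sd}(b_2)\ge2\cdot10^4$. Put
$$b^\pm=-6b_1\pm b_2/2.$$
Then $\|b^\pm\|\le G$. At the points seen up to and including $k_0$, the choice of $b_1$ and (18) give $|\langle b_1,x\rangle|\le\frac4{500}(h(x)-v_{j+2})$. Hence, at these points,
$$|\langle b^\pm,x\rangle|\le h(x)-v_{j+2}.\tag{19}$$

The addition at $k_0$ kept at least a quarter of $K$. So on the new body, the mean square deviation of $\langle b_1,\cdot\rangle$ from its former mean is at most $4\cdot40^2$. For this body, which is unchanged until $k_1$, we get $\operatorname{sd}(b_1)\le80$ and $|\langle b_1,z\rangle|\le81$. Therefore
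$$\operatorname{sd}(b^\pm)\ge9520,\qquad|\langle b^\pm,z\rangle|\le487.\tag{20}$$

For $k_0\le k<k_1$, define
$$a_k^\pm(x)=v_{j+2}+h(x_k)-h(x_{k_0})-\big(2(k-k_0)+1\big)\tau+\langle b^\pm,x\rangle.$$
We claim that both functions are admissible at iteration $k+1$. For $k=k_0$ this follows from (19) and (20). Suppose that it holds for $k$, and that $k+1<k_1$. Iteration $k+1$ is not uphill, so $a_{k+1}^\pm\le a_k^\pm$. Rule 1 did not apply there, so $a_k^\pm(x_{k+1})\le h(x_k)+\tau$. Equivalently, $a_{k+1}^\pm(x_{k+1})\le h(x_{k+1})-\tau$. This proves the claim.

Since Rule 2 applies at $k_1$, the function added at $k_0$ is below $v_{j+1}$ at $x_{k_1}$. Thus $\langle b_1,x_{k_1}\rangle<-w/2$, and $\langle b^\pm,x_{k_1}\rangle>3w$ for one sign. For that sign,
$$a_{k_1-1}^\pm(x_{k_1})>h(x_{k_1-1})-2w-(2q-1)\tau+3w\ge h(x_{k_1-1})+\tau.$$
So Rule 1 applies at $k_1$, a contradiction. □

**Theorem 5.1.** Consider the class given by (H₁) with (H₂) or (H₃). A deterministic method has worst-case error at least (8) in each of the following situations.

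(i) We have $n\ge2$, the method evaluates only single points, and on every function of the class at most $m$ iterations are uphill.

(ii) We have $n\ge20$, and on every function of the class at most $m$ iterations are uphill or are line searches.

**Proof.** By Lemma 4.3, it suffices to prove (ii). If $n>20(m+1)$, use functions of the first $20(m+1)$ coordinates. Lines project to lines or points, so we may assume $n\le20(m+1)$.

Run the construction. By Lemma 5.3, each completed phase contains at least $\lfloor J/2\rfloor\ge n/40$ marked iterations. Suppose that phase $P$ is completed, and stop modifying $h$ at that moment. By Lemma 5.2, the resulting objective belongs to the class with $R=2$. On it the method has at least $(P+1)n/40>2m+2$ marked iterations. At most $m+2$ indices are divisible by $q$, which contradicts the hypothesis.

The run therefore ends before phase $P$ is completed. By (14) and Lemma 5.2, its error is at least $\rho^{3P}-\tau\ge\rho^{3P}/2$. Moreover,
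$$\Lambda\le C\sqrt{m+1},\qquad L=\frac{4\Lambda^2}\tau\le Cn^2q\rho^{-3P}\le C(m+1)N\rho^{-3P}.$$
Finally, $P=4$ if the dimension was reduced, and $P\le4+80m/n$ otherwise. This proves (8). □

**Corollary 5.1.** Assume (H₁) and (H₂), and let $n\ge2$ and $\theta\ge C$. A deterministic method that evaluates single points and guarantees error $LR^2/(\theta N)$ has at least $cn\log(1+\theta/n)$ uphill iterations in the worst case. For $n\ge20$, the same bound holds for uphill iterations and line searches counted together. Conversely, $Cn\log(1+\theta/n)$ rejected iterations suffice when this number is below $N$.

**Proof.** Let $m$ be the worst-case count. Theorem 5.1 gives $\theta\le C(m+1)e^{Cm/n}$; if $m=N$, apply it to the method extended by one idle iteration. For large $\theta$ this forces $m\ge1$, and then $1+\theta/n\le e^{Cm/n}$. The converse follows from (7) and the inequality $te^t\ge e^t-1$. □

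## 6. Conclusion

For deterministic methods on convex functions of $n\ge2$ variables, we have found the trade-off among accuracy, evaluations and uphill steps, up to absolute constants in the factor and in the exponent. For a fixed number of uphill steps, further downhill evaluations reduce the worst-case error at the rate $1/N$ on smooth functions. On nonsmooth functions they cannot drive it to zero.

This marks the limit of the approach in [1]–[4]. Consider a deterministic method that performs a bounded number of line searches and otherwise uses (2) with $L_k\ge L/2$. Already in dimension $20$ it has worst-case error $\Omega(LR^2/N)$, whatever its search directions are.

Two questions remain. For randomized methods, we obtain the sharp dependence on $n$ for rejected iterations but not for uphill ones. Also, Algorithm 2.1 uses exact Gaussian centroids, and we have not analyzed the arithmetic cost of approximating them.
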